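# Stability Versus Nesting in Hierarchical Radial Basis Function Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The layers of a hierarchical radial basis function (HRBF) network are Riesz bases, but the spaces they span are not nested. It is determined here how closely the two properties can be reconciled when the Gaussian is replaced by any square-integrable radial unit, the same in all layers. Let κ be the ratio of the Riesz bounds, and δ the sine of the largest angle from one layer to the next. Consider full cubic grids with halved scales, and units whose half-energy bandwidth is at most a fixed, sufficiently large multiple of the grid frequency. The least possible δ then has order $\kappa^{-1}$ in two dimensions, $\kappa^{-3/4}$ in three, and $\kappa^{-1/2}$ in every higher dimension. Nonnegative, rapidly decreasing units attain these orders, while the Gaussians of an HRBF cannot go below order $\kappa^{-1/D}$ in dimension $D$. The sharp order is also found for every lattice in dimension $D\ge2$ and every integer scale ratio. An example shows that the bandwidth condition cannot be dropped.**

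***Index Terms*—Lattice covering, lower bounds, multiresolution analysis, radial basis function (RBF) networks, Riesz bases.**

## I. Introduction

MULTIRESOLUTION analysis (MRA) rests on two properties [2]. Each level is a Riesz basis, so its coefficients are stable. Each level is also contained in the next, so a coarse approximation can be rewritten on a finer grid without loss. Ferrari, Maggioni, and Borghese [1] examined both properties for the HRBF network, a stack of Gaussian grids. They proved that the first holds, with a ratio of Riesz bounds of order $10^4$, and that the second fails.

These two findings pull against each other. Maz'ya and Schmidt [3] showed that wide Gaussians are very nearly nested, but widening a Gaussian makes its basis less stable. Changing the unit is no immediate cure. Romero *et al.* [4] characterized the exactly refinable radial functions through the support of their Fourier transforms, and showed that none is compactly supported in more than one dimension.

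We ask here how nearly nested a radial hierarchy can be at a given stability. For units of bounded half-energy bandwidth, we prove a lower bound and construct units which attain it up to a constant. The exponent is set by an integer, the *index* of the grid, which depends on the vector lengths in the dual lattice and its translates. To our knowledge, no such quantitative bound was previously available.

Section II introduces the quantities involved. Section III contains the lower bound, the optimal units, and the case of exact nesting. The results are applied to the HRBF grids in Section IV and discussed in Section V. Section VI concludes.

## II. Radial Hierarchies

Let $\Gamma\subset\mathbb R^D$, $D\ge2$, be a full-rank lattice, and let $b\ge2$ be an integer. A radial function $\varphi\in\mathbb L^2(\mathbb R^D)$ generates the layers

$$V_j=\overline{\operatorname{span}}\,\{\varphi(b^j\cdot-\gamma):\gamma\in\Gamma\}.$$

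Let $L=\{k:k\cdot\gamma\in\mathbb Z\text{ for all }\gamma\in\Gamma\}$ be the dual lattice. Lengths are normalized so that its shortest nonzero vectors have length 1. The setting of [1, Sec. III] is $\Gamma=L=\mathbb Z^D$, $b=2$, with $\varphi$ a Gaussian. The letters $c,C$ denote positive constants which depend only on $L$ and $b$.

### A. Stability, Gap, and Bandwidth

Let $F(\xi)=\int\varphi(x)e^{-2\pi ix\cdot\xi}dx$. We take a radial Borel representative and write $F(r)$ for its value at $|\xi|=r$. The coset $\xi+L$ is called the *fiber* of $\xi$, and

$$N(\xi)^2=\sum_{k\in L}|F(\xi+k)|^2 .$$

The following facts are standard [5]. The translates of $\varphi$ are a Riesz basis of $V_0$ if and only if $N$ is essentially bounded above and away from zero. In that case we call $\varphi$ a *unit*, and the ratio of its Riesz bounds is

$$\kappa=\operatorname{ess\,sup}N^2/\operatorname{ess\,inf}N^2 .$$

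The elements of $V_0$ then have the Fourier transforms $pF$, with $p$ $L$-periodic and locally square integrable. Orthogonal projection onto $V_0$ acts fiber by fiber, as projection onto the vector $(F(\xi+k))_k$.

*Definition 1:* The *gap* of a unit is

$$\delta=\sup\{\operatorname{dist}(f,V_1):f\in V_0,\ \|f\|_2=1\}.$$

The unit has (half-energy) *bandwidth at most $R$* if every $f\in V_0$ has at least half of its energy in the frequencies $|\xi|\le R$.

Thus $\delta$ is the worst relative error made in rewriting one layer on the next. The bandwidth condition says that the layer is not much finer than its grid, and it does not require $\varphi$ to be band-limited. It follows, for instance, from the Bernstein inequality $\|\nabla f\|_2\le\sqrt2\,\pi R\|f\|_2$ on $V_0$. Since $p$ is arbitrary, it is equivalent to

$$\sum_{k:\,|\xi+k|\le R}|F(\xi+k)|^2\ge\tfrac12N(\xi)^2\quad\text{a.e.}\tag{1}$$

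*Lemma 1:* Let

$$E(\eta)^2=\min_{m\in\mathbb C}\sum_{k\in L}|F(b(\eta+k))-mF(\eta+k)|^2 .$$

Then

$$\delta^2=\operatorname*{ess\,sup}_{\xi}\ N(\xi)^{-2}\sum_{l\in L/bL}E\big((\xi+l)/b\big)^2.\tag{2}$$

In particular, $E(\eta)\le\delta N(b\eta)$ a.e.

*Proof:* Let $\hat f=pF$. Substituting $\xi=b\eta$ and projecting on each fiber gives

$$\operatorname{dist}(f,V_1)^2=b^D\int_{\mathbb R^D/L}|p(b\eta)|^2E(\eta)^2d\eta=\int_{\mathbb R^D/L}|p(\xi)|^2\sum_lE\big((\xi+l)/b\big)^2d\xi .$$

Divide by $\|f\|_2^2=\int_{\mathbb R^D/L}|p|^2N^2$ and take the supremum over $p$. ■

### B. The Index of a Grid

Let $\mu=\max_\xi\operatorname{dist}(\xi,L)$ be the covering radius of $L$, and let

$$d(r)=\min_{k\in L\setminus\{0\}}\big|\,r-|k|\,\big| .$$

This measures how near the sphere of radius $r$ comes to an alias of the zero frequency. For $r\le1$ we have $d(r)=1-r$. Every positive integer is a length in $L$, so $d(r)\le1/2$ for $r\ge1/2$, with equality only at half-integers.

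For an integer $m\ge0$ and $0<\tau<1/2$, define

$$\Omega(m,\tau)=\{r\in[0,b^{m+1}\tau]:\ d(r/b^i)\ge\tau\text{ for all integers }i\ge0\}.$$

This set is compact and closed under division by $b$.

A set $S$ of radii *covers* if almost every fiber contains a point whose length is in $S$. Removing a null set from $S$ does not affect this property. A compact set which covers serves every fiber, because the covered points form a closed set.

*Definition 2:* The *index* $n=n(L,b)$ is the least $m$ for which some $\Omega(m,\tau)$ covers. If there is none, $n=\infty$.

*Lemma 2:*

1) If $\mu\le b^{m+1}/(b^{m+1}+1)$, then $n\le m$.
2) If $n\le m$, every fiber contains a point whose length $r$ satisfies $r<b^{m+1}/2$ and $r\le b^{m+1}d(r)$.
3) For $b=2$, $n=0$ if and only if $\mu\le2/3$.
4) $n=\infty$ if and only if $d(|\xi|)=0$ at all the points of some fiber.

*Proof:* For $\tau=1/(b^{m+1}+1)$ we have $\Omega(m,\tau)=[0,1-\tau]$, which gives 1). Statement 2) follows from $r\le b^{m+1}\tau$, $\tau<1/2$, and $\tau\le d(r)$. For $b=2$ and $m=0$ it yields $r\le2(1-r)$, which together with 1) gives 3).

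A fiber as in 4) is served by no $\Omega(m,\tau)$. Conversely, suppose that every fiber contains a length $r$ with $d(r)>0$. Since $bL\subset L$, all the numbers $d(r/b^i)$ are then positive, and they tend to 1. The function $\inf_i d(r/b^i)$ is continuous. Compactness of $\mathbb R^D/L$ therefore gives one $\tau$ and one bound on $r$ which serve all fibers. ■

## III. Distance From a Multiresolution Analysis

Section III-A extracts the constraint imposed by radial symmetry. The lower bound is derived from it in Section III-B and matched in Section III-C. Exact nesting is treated in Section III-D. Throughout, $1/\infty=0$.

### A. Radial Symmetry Links Different Frequencies

Nesting requires the ratio $q(s)=F(bs)/F(s)$ to be constant on fibers, while symmetry makes it constant on spheres. The next lemma is a stable version of this observation.

*Lemma 3:* Suppose that $E\le\delta$ a.e. There is a null set $Z$ of radii such that, for every $s>1/2$ with $s\notin Z$ and $F(s)\ne0$,

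$$|F(br)-q(s)F(r)|\le\frac{\delta}{|F(s)|}\,|F(r)|+\delta\quad\text{for a.e. }r>d(s).\tag{3}$$

*Proof:* Fix $k\in L\setminus\{0\}$, and put $r=|\eta|$ and $s=|\eta+k|$. For the minimizing $m$, both $|F(br)-mF(r)|$ and $|F(bs)-mF(s)|$ are at most $E(\eta)$. Eliminating $m$,

$$|F(br)F(s)-F(r)F(bs)|\le E(\eta)\,\big(|F(r)|+|F(s)|\big).\tag{4}$$

As $D\ge2$, the map $\eta\mapsto(r,s)$ is a submersion of $\mathbb R^D\setminus\mathbb Rk$ onto the region $|r-s|<|k|<r+s$. Subsets of positive measure thus have preimages of positive measure. Hence (4), with $\delta$ in place of $E(\eta)$, holds for almost every pair in that region.

Every pair with $s>1/2$ and $r>d(s)$ lies in such a region. If $r\le s$, take the lattice length nearest to $s$. If $r>s$, the interval $(r-s,r+s)$ contains a positive integer. Fubini's theorem and division by $|F(s)|$ give (3). ■

We also use the equidistribution of large spheres:

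**(S)** If $U$ is a nonempty, open, $L$-periodic set, there is $u>0$ such that every sufficiently large sphere centered at 0 has at least the fraction $u$ of its area in $U$.

To see this, take a smooth periodic $\chi\ne0$ with $0\le\chi\le1_U$. Its Fourier series converges absolutely, and for $D\ge2$ the spherical means of each nonconstant exponential tend to zero. The spherical means of $\chi$ therefore tend to its positive average.

### B. The Lower Bound

*Theorem 1:* Let $1\le n\le\infty$ and $R\ge1$. Every unit of bandwidth at most $R$ satisfies

$$\delta\ \ge\ c\,R^{-D-1}\,\kappa^{-\frac12-\frac1{2n}} .$$

The proof shows that a small gap forces $F$ to fall steeply from each scale to the next. At least $n$ such falls occur before all fibers are served, and this makes $\kappa$ large.

*Proof:* Normalize $\operatorname{ess\,sup}N=1$, so that $|F|\le1$, $N\ge\kappa^{-1/2}$, and $E\le\delta$ a.e. The gap enters only through the last inequality, so it suffices to argue with any $\delta>0$ which satisfies it.

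A fiber has at most $M\le CR^D$ points in the ball of radius $R$. Put

$$v=(2M\kappa)^{-1/2},\qquad t=\delta/v,\qquad S=\{r\in(0,R]\setminus Z:\ |F(r)|\ge v\}.$$

By (1), $S$ covers. Let $t_0=c_0R^{-1-D/2}$, where the constant $c_0\le1/60$ is fixed in Step 2. If $t>t_0$, then $\delta\ge cR^{-D-1}\kappa^{-1/2}$ and we are done. Assume from now on that $t\le t_0$.

*Step 1 ($F$ is nearly self-similar).* The periodic open set $U=\{\xi:\operatorname{dist}(\xi,L)>1/2\}$ is nonempty, since equal balls do not tile $\mathbb R^D$. Hence $S_+=S\cap(1/2,\infty)$ has positive measure.

Fix $s_0\in S_+$ and let $z=q(s_0)$. By (3), $|q(s)-z|\le2t$ for almost every $s\in S_+$. Remove the exceptions from $S$, and put

$$\tau=\inf_{s\in S_+}d(s)<1/2 .$$

Then $d\ge\tau$ on all of $S$. Applying (3) along a minimizing sequence gives

$$|F(br)-zF(r)|\le3t|F(r)|+\delta\quad\text{for a.e. }r>\tau.\tag{5}$$

*Step 2 ($|z|\le3/4$).* Suppose not. Then (5) gives $|F(br)|\ge0.7|F(r)|-\delta$, and by iteration

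$$|F(b^ir)|\ge0.7^i|F(r)|-4\delta\quad\text{for a.e. }r>1/2 .$$

Let $X=\{1/2<|\xi|\le R\}$ and $I=\|F\|_{\mathbb L^2(X)}$. Almost every fiber in $U$ has a point of $X$ where $|F|\ge v$, so $I\ge cv$.

Take $u$ from (S). Let $i$ be the least positive integer such that $b^i/2\ge R$, (S) applies beyond the radius $b^i/2$, and $u(0.49\,b^D)^i>4$. It exists because $0.49\,b^D\ge1.96$, and it satisfies $b^i\le CR$. Thus $0.7^i\ge b^{-i}\ge c/R$. For $c_0$ small enough,

$$4\delta\,|X|^{1/2}\le CtR^{D/2}I\le0.7^iI/2 .$$

Consider $f\in V_0$ with $\hat f=1_UF$. Its energy in $|\xi|\le R$ is at most $I^2$. The shell $b^iX$ lies outside that ball. Since $F$ is radial, the energy of $f$ in this shell is at least

$$u\,b^{iD}\|F(b^i\cdot)\|^2_{\mathbb L^2(X)}\ge u\,b^{iD}(0.7^iI/2)^2>I^2 .$$

This contradicts the bandwidth condition.

*Step 3 ($F$ is small near the lattice lengths).* Let $T$ be the set of radii $s>1/2$, $s\notin Z$, at which the inequality in (5) holds and $|F(s)|\ge20\delta$. It contains $S_+$. Put $\tau_1=\inf_Td\le\tau$.

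For $s\in T$ we have $|q(s)|\le3/4+3t+1/20\le0.85$. Hence (3) gives

$$|F(br)|\le0.9|F(r)|+\delta\quad\text{for a.e. }r>\tau_1 .$$

If $\tau_1=0$, this implies $\|F\|_\infty\le10\delta<v$, which is false. Therefore $\tau\ge\tau_1>0$. By the definition of $T$,

$$|F(r)|<20\delta\quad\text{for a.e. }r\text{ with }d(r)<\tau_1.\tag{6}$$

*Step 4 ($|z|\le24t$).* There is $h\in b^{-1}L$ with $\operatorname{dist}(h,L)\ge1/2$. For $b=2$, take half of a shortest vector. For $b\ge3$, Lemma 2 and $n\ge1$ give $\mu>b/(b+1)$. Take $h$ within $\mu/b$ of a point farthest from $L$; then $\operatorname{dist}(h,L)>(b-1)/(b+1)\ge1/2$.

For almost every $\xi$ with $|\xi-h|<\min(\tau_1/b,\,1/2-\tau)$, some $r=|\xi+k|$ belongs to $S$. This radius exceeds $\tau$. Moreover $d(br)<\tau_1$, because $b(h+k)$ is a nonzero vector of $L$. Choose $\xi$ so that the exceptional null sets in (5) and (6) are avoided. Then

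$$(|z|-3t)\,|F(r)|\le|F(br)|+\delta\le21\delta .$$

As $|F(r)|\ge v$, we obtain $|z|\le24t$. Substituting in (5),

$$|F(br)|\le27t|F(r)|+\delta\quad\text{for a.e. }r>\tau.\tag{7}$$

*Step 5 (counting the scales).* Since $27t\le1/2$, iteration of (7) accumulates an additive error of at most $2\delta\le v/2$. For almost every $s\in S$, and every $i\ge1$ with $s/b^i>\tau$, it follows that

$$v/2\le(27t)^i\,|F(s/b^i)|.\tag{8}$$

In particular $|F(s/b^i)|\ge v$. Outside a null set of $s$, then, $s/b^i\in S$ and $d(s/b^i)\ge\tau$. The last inequality also holds for $i=0$, and whenever $s/b^i\le\tau$. Thus, up to a null set,

$$S\cap[0,b^{m+1}\tau]\subset\Omega(m,\tau)\quad\text{for every }m .$$

For large $m$ the left side is $S$, which covers. If $n=\infty$ this is a contradiction, so the case $t\le t_0$ does not occur.

If $n$ is finite, $\Omega(n-1,\tau)$ does not cover, so $S$ has positive measure beyond $b^n\tau$. There (8), with $i=n$ and $|F|\le1$, gives $(27t)^n\ge v/2$. Consequently

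$$\delta=tv\ge\tfrac1{27}\,v\,(v/2)^{1/n}\ge cR^{-D}\kappa^{-\frac12-\frac1{2n}} .\qquad■$$

### C. Units Which Attain the Bound

*Theorem 2:* If $n=0$, there is a band-limited unit with $\delta=0$. If $1\le n\le\infty$, there is $R_0=R_0(L,b)\ge1$ such that, for every sufficiently large $K$, some unit of bandwidth at most $R_0$ has

$$\kappa\le K,\qquad\delta\le CK^{-\frac12-\frac1{2n}} .$$

If $n=\infty$ or $\mu<b^{n+1}/(b^{n+1}+1)$, the unit can be taken continuous, nonnegative, positive definite, and rapidly decreasing.

*Proof:* The unit is a sum of concentric copies of a radial function $\psi$ with $G=\hat\psi\ge0$:

$$\varphi(x)=\sum_{i\ge0}(\lambda b^D)^i\psi(b^ix),\qquad F(\xi)=\sum_{i\ge0}\lambda^iG(\xi/b^i),\tag{9}$$

where $0\le\lambda\le b^{-D}/2$. It satisfies $F(b\eta)=\lambda F(\eta)+G(b\eta)$.

Let $\eta$ be a shortest point of its fiber, so that $|\eta+k|\ge1/2$ for $k\ne0$. The choice $m=\lambda+G(b\eta)/F(\eta)$ cancels the term $k=0$ in $E$, and leaves

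$$E(\eta)\le\frac{G(b\eta)}{F(\eta)}\Big(\sum_{k\ne0}F(\eta+k)^2\Big)^{1/2}+\Big(\sum_{k\ne0}G(b(\eta+k))^2\Big)^{1/2}.\tag{10}$$

The quotient is read as zero when $G(b\eta)=0$.

*Finite index.* Let $\Omega=\Omega(n,\tau)$ cover. Choose $0\le G\le1$ and $g_0>0$ so that:

a) $G(r)=0$ unless $b^nr\in\Omega$;
b) the set $\{r:G(r/b^n)\ge g_0\}$ covers;
c) $G(r/b)\ge g_0$ whenever $G(r)\ne0$.

The function $G(r)=1_\Omega(b^nr)$ has these properties with $g_0=1$.

On any fiber, the $i$th term of $F$ has $\ell^2$ norm at most $C\lambda^ib^{iD/2}$. Hence $N\le C$, and the terms with $i>n$ have total norm at most $C\lambda^{n+1}$. The terms with $i\le n$ vanish at radii outside $\Omega$, by a). By b), $N\ge g_0\lambda^n$. Thus $\kappa\le C\lambda^{-2n}$, and for small $\lambda$ the bandwidth is at most $b^{n+1}\tau$.

Since $G$ vanishes beyond $b\tau<b/2$, the second sum in (10) is zero, and $E(\eta)=0$ for $|\eta|>\tau$. For $|\eta|<\tau$ and $k\ne0$ we have $d(|\eta+k|)<\tau$, so $|\eta+k|\notin\Omega$. Only the terms with $i>n$ then contribute to the first sum. Using c),

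$$E(\eta)\le C\lambda^{n+1}G(b\eta)\le C\lambda^{n+1}N(b\eta).$$

By (2), $\delta\le C\lambda^{n+1}$. For $n=0$ take $\lambda=0$, that is, $F=G$. For $n\ge1$ take $\lambda=CK^{-1/(2n)}$.

If $\mu<b^{n+1}/(b^{n+1}+1)$, a smooth $G$ is available. Put $\tau=1/(b^{n+1}+1)$, and let $w\ge0$ be smooth, radial, and positive exactly on $|\xi|<b\tau/2$. Then $G=w*w/\|w\|_2^2$ is positive exactly on $|\xi|<b\tau$. It satisfies a)–c), because $\mu/b^n$ and $\tau$ are both less than $b\tau$. Its inverse transform $\psi$ is a nonnegative Schwartz function, and (9) has the stated properties.

*Infinite index.* Let $\beta=D+1$, $\lambda=b^{-\beta}$, and $G(r)=e^{-r^2/\rho^2}$, with $0<\rho<1$. Then

$$c\,(1+r/\rho)^{-\beta}\le F(r)\le C\,(1+r/\rho)^{-\beta}.\tag{11}$$

Indeed, the first term of (9) with $b^i\ge r/\rho$ gives the lower bound. Relative to that term, the later ones decrease geometrically and the earlier ones form a convergent tail.

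By (11), $c\rho^\beta\le N\le C$, so $\kappa\le C\rho^{-2\beta}$. The part of a fiber beyond the radius $R\ge1$ has norm at most $C\rho^\beta R^{D/2-\beta}$. Hence (1) holds with a radius $R_0$ independent of $\rho$.

In (10), the first square root is at most $C\rho^\beta$. The second decreases faster than any power of $\rho$, so it is at most $C\rho^{2\beta}\le C\rho^\beta N(b\eta)$. Finally,

$$G(b\eta)\le C(1+b|\eta|/\rho)^{-2\beta}\le CF(\eta)F(b\eta)\le CF(\eta)N(b\eta).$$

Therefore $E(\eta)\le C\rho^\beta N(b\eta)$, and $\delta\le C\rho^\beta$. Take $\rho^\beta=CK^{-1/2}$. The unit is a positive sum of Gaussians and has the stated properties. ■

*Corollary 1:* Let $n\ge1$ and fix $R\ge R_0$. As $K\to\infty$, the infimum of the gap over the units with $\kappa\le K$ and bandwidth at most $R$ has exact order $K^{-1/2-1/(2n)}$.

### D. When a Radial Hierarchy Performs an MRA

No bandwidth condition is needed in the exact case. The next statement should be read as a form, for Riesz bases on general lattices, of the support characterization in [4]. The band limitation which underlies it is due to that work.

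*Theorem 3:* A radial unit which generates an MRA on $\Gamma$ with ratio $b$ exists if and only if $n=0$.

*Proof:* If $n=0$, the unit $F=1_{\Omega(0,\tau)}$ of Theorem 2 gives nested spaces. It equals 1 near the origin, so their union is dense and their intersection is trivial [5].

Conversely, let $\delta=0$. The set $S=\{r>0:F(r)\ne0\}\setminus Z$ covers. As in Step 1, after a null set is removed, $F(br)=zF(r)$ for almost every $r>\tau$, where $\tau=\inf_Sd<1/2$.

If $\tau=0$, the energies $e_i$ of $F$ in the shells $b^i<|\xi|\le b^{i+1}$ satisfy $e_{i+1}=b^D|z|^2e_i$ for all $i\in\mathbb Z$. This is impossible for a nonzero $F\in\mathbb L^2$, so $\tau>0$.

Applying (S) to small neighborhoods of $L$ shows that $d(r)\to0$ as $r\to\infty$. Hence $S$ is bounded, which forces $z=0$. Almost every $s\in S$ thus has $s\le b\tau$ and $d(s)\ge\tau$, and so belongs to $\Omega(0,\tau)$. That set therefore covers. ■

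## IV. Application to the HRBF Grids

*Theorem 4:* For $\Gamma=\mathbb Z^D$ and $b=2$, the index is 1 if $D=2$, it is 2 if $D=3$, and it is infinite if $D\ge4$. For $D\ge4$ it is infinite for every $b$.

*Proof:* We use Lemma 2. For $D=2$, $\mu=\sqrt2/2$ lies strictly between $2/3$ and $4/5$.

For $D=3$, $\mu=\sqrt3/2<8/9$, so $n\le2$. In the fiber of $(\frac12,\frac12,\frac12)$, the only lengths below 2 are $\sqrt3/2$ and $\sqrt{11}/2$. They lie within $0.14$ of the lattice lengths $1$ and $\sqrt3$, respectively. Neither satisfies $r\le4d(r)$, so $n>1$.

For $D\ge4$, every point in the fiber of $(\frac12,\frac12,\frac12,\frac12,0,\dots,0)$ has a positive integer as its squared length. By Lagrange's four-square theorem, $d$ vanishes at all these lengths. ■

In all three cases the last assertion of Theorem 2 applies, so the optimal order is attained by nonnegative, rapidly decreasing units.

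The Gaussian falls short of these orders. Its transform is $F(r)=e^{-ar^2}$, with $a=\pi^2\sigma^2$, and the rule $\sigma\ge1.465$ of [1] ensures $a\ge1$. Here $E$ and $N$ are continuous, so we can apply (4) at $\eta=(\frac14,0,\dots,0)$, with $s=3/4$. Since $N(2\eta)\le Ce^{-a/4}$,

$$e^{-13a/16}-e^{-37a/16}\le C\delta\,e^{-a/4}e^{-a/16},$$

and so $\delta\ge ce^{-a/2}$. Moreover, $N(0)\ge1$ and $N(\frac12,\dots,\frac12)\le Ce^{-aD/4}$, so $\kappa\ge ce^{aD/2}$. It follows that $\delta\ge c\kappa^{-1/D}$ (cf. Table I).

**TABLE I.** Order of the gap for $b=2$ and fixed bandwidth $R\ge R_0$

| Grid | Index | Best radial unit | Lower bound for the HRBF Gaussian |
|---|---|---|---|
| $\mathbb Z^2$ | 1 | $\kappa^{-1}$ | $\kappa^{-1/2}$ |
| $\mathbb Z^3$ | 2 | $\kappa^{-3/4}$ | $\kappa^{-1/3}$ |
| $\mathbb Z^D$, $D\ge4$ | $\infty$ | $\kappa^{-1/2}$ | $\kappa^{-1/D}$ |

In two and three dimensions the gap can be closed by changing the architecture. By Lemma 2, the index is zero on $\mathbb Z^2$ with $b=3$, and on $\mathbb Z^3$ with $b=7$. With $b=2$, it is zero on the hexagonal grid ($\mu=1/\sqrt3$) and on the face-centered cubic grid, whose dual has $\mu=\sqrt{5/12}$. The Appendix shows that for $b=2$ no such grid exists in higher dimensions.

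## V. Discussion

### A. The Role of the Bandwidth

Theorem 1 fails if the bandwidth is left free. Let $2\rho$ be less than the minimal distance in $\Gamma$. Put $\varphi(x)=|x|^{-D/2}$ for $\rho b^{-m}<|x|<\rho$, and $\varphi=0$ elsewhere. The translates have disjoint supports, so $\kappa=1$.

The difference $\varphi-b^{D/2}\varphi(b\,\cdot)$ is supported in the ball of radius $\rho$ and has norm $\sqrt{2/m}\,\|\varphi\|_2$. Hence $\delta\le\sqrt{2/m}$, which is arbitrarily small. Such a layer consists of isolated spikes and cannot represent a smooth surface. The bandwidth condition excludes it.

### B. Related Constructions

The units (9) adapt an idea of Blu and Unser [6], who characterized the self-similar radial functions that lead to MRAs. Exactly self-similar functions are not square integrable. In several dimensions they are localized by a periodic filter, as for polyharmonic B-splines [7], which preserves nesting but gives up exact radial symmetry. In (9) the symmetry is kept, and the self-similarity is cut off at low frequencies. The index counts the scales which must separate the cutoff from the frequencies needed for stability.

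The use of geometric sums of Gaussians to imitate a power, as in (11), is well known [8]. Theorem 1 is also akin to the uncertainty relation of Schaback [9]. That relation links conditioning to interpolation error at a single scale, and does not concern nesting.

### C. General Remarks

The results give orders as $\kappa$ grows. The constants have not been optimized, and no numerical advantage is claimed at the particular width used in [1]. Partially filled grids, and hierarchies whose unit changes shape from layer to layer, are not covered.

## VI. Conclusion

On cubic grids with halved scales, the failure of nesting found in [1] is shared by every stable radial unit. At bounded bandwidth, the least gap is a power of the Riesz ratio, with exponent $-1$, $-3/4$, or $-1/2$ according to the dimension. The Gaussian attains none of these exponents, while a geometric sum of concentric bumps attains each of them.

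## Appendix
## Dimensions in Which a Dyadic Radial MRA Exists

We show that, for $b=2$ and $D\ge4$, no lattice carries an MRA generated by a radial unit. By Theorem 3 and Lemma 2, it suffices to prove $2\mu>4/3$.

For $D=4$ and $D=5$, Horváth determined the minimum of $2\mu$ over all lattices with shortest length 1. It exceeds $1.36$ and $1.44$, respectively [10, Table 3].

For $D\ge6$, let $\Delta$ be the packing density of $L$, so that its covering density is $(2\mu)^D\Delta$. Let $\Delta_D^*$ be the simplex bound of Rogers, for which $\Delta\le\Delta_D^*$. By the theorem of Coxeter, Few, and Rogers, the covering density is at least $(2D/(D+1))^{D/2}\Delta_D^*$ [11]. Hence

$$2\mu\ge\sqrt{\frac{2D}{D+1}}\,\Big(\frac{\Delta_D^*}{\Delta}\Big)^{1/D}.$$

For $D\ge9$ the first factor already exceeds $4/3$. For $D=6,7,8$, the densest lattice packings are $E_6,E_7,E_8$, by Blichfeldt's theorem. The tabulated densities [12, Ch. 1] give $\Delta_D^*/\Delta\ge1.12$, $1.11$, and $1.01$, respectively. In each case $2\mu>1.334$. ■

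## References

[1] S. Ferrari, M. Maggioni, and N. A. Borghese, "Multiscale approximation with hierarchical radial basis functions networks," *IEEE Trans. Neural Networks*, vol. 15, pp. 178–188, 2004.

[2] S. Mallat, "A theory for multiresolution signal decomposition: The wavelet representation," *IEEE Trans. Pattern Anal. Machine Intell.*, vol. 11, pp. 674–693, 1989.

[3] V. Maz'ya and G. Schmidt, "Approximate wavelets and the approximation of pseudodifferential operators," *Appl. Comput. Harmon. Anal.*, vol. 6, pp. 287–313, 1999.

[4] J. R. Romero, S. K. Alexander, S. Baid, S. Jain, and M. Papadakis, "The geometry and the analytic properties of isotropic multiresolution analysis," *Adv. Comput. Math.*, vol. 31, pp. 283–328, 2009.

[5] C. de Boor, R. A. DeVore, and A. Ron, "On the construction of multivariate (pre)wavelets," *Constr. Approx.*, vol. 9, pp. 123–166, 1993.

[6] T. Blu and M. Unser, "Wavelets, fractals, and radial basis functions," *IEEE Trans. Signal Processing*, vol. 50, pp. 543–553, 2002.

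[7] D. Van De Ville, T. Blu, and M. Unser, "Isotropic polyharmonic B-splines: Scaling functions and wavelets," *IEEE Trans. Image Processing*, vol. 14, pp. 1798–1813, 2005.

[8] G. Beylkin and L. Monzón, "Approximation by exponential sums revisited," *Appl. Comput. Harmon. Anal.*, vol. 28, pp. 131–149, 2010.

[9] R. Schaback, "Error estimates and condition numbers for radial basis function interpolation," *Adv. Comput. Math.*, vol. 3, pp. 251–264, 1995.

[10] A. Schürmann and F. Vallentin, "Computational approaches to lattice packing and covering problems," *Discrete Comput. Geom.*, vol. 35, pp. 73–116, 2006.

[11] C. A. Rogers, *Packing and Covering*. Cambridge, U.K.: Cambridge Univ. Press, 1964.

[12] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. New York: Springer, 1999.
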